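\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,times}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathcal R}
\newcommand{\bx}{\mathbf x}
\newcommand{\sm}{\mathsf m}
\newcommand{\sC}{\mathsf C}
\newcommand{\sP}{\mathsf P}
\newcommand{\sQ}{\mathsf Q}
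\newcommand{\KL}{\mathrm{KL}}
\newcommand{\BL}{\mathrm{BL}}
\newcommand{\dist}{\operatorname{dist}}

\title{Convergence of particle EM iterates for nonparametric learning of stochastic differential equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ganguly, Mitra and Zhou learn the drift of a sparsely observed stochastic differential equation by an EM algorithm in a reproducing kernel Hilbert space. For E-steps that are accurate in Kullback--Leibler (KL) divergence, they show that the limit points of the iterates form a connected set of stationary points. This excludes the particle E-step used in practice, and it does not give convergence of the iterates. We extend their conclusions to particle E-steps with any polynomial growth of the particle numbers $L_k$. When the kernel is bounded relative to the diffusion matrix, we prove that the iterates converge in norm to a single stationary point if $L_k$ is nondecreasing and $\sum_k(\ln k)/L_k<\infty$. Both results hold almost surely outside an escape event, whose probability can be made arbitrarily small and which a restart rule eliminates. Convergence can fail when $\sum_k1/L_k=\infty$, so the condition is sharp up to one logarithm. For nonincreasing KL tolerances $\varepsilon_k$, the exact condition is $\sum_k\sqrt{\varepsilon_k}<\infty$. The stationary points need not be isolated.
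\end{abstract}

\section{Introduction.}
Consider the stochastic differential equation (SDE)
\begin{equation}\label{eq:sde}
dX(t)=b(X(t))\,dt+\sigma(X(t))\,dW(t)
\end{equation}
with known $\sigma$ and unknown drift $b$. If $X$ is seen only at a few times and with measurement error, the likelihood of $b$ is an integral over the missing path, and Expectation-Maximization (EM) is a natural way to maximize it.

Ganguly, Mitra and Zhou \cite{GMZ} run EM for the penalized likelihood over a reproducing kernel Hilbert space (RKHS), with sequential Monte Carlo (SMC) in the E-step. Their main theorem treats E-steps with summable KL errors. It states that the loss converges and that the iterates are precompact, with a connected set of stationary limit points. Two questions remain. The theorem does not say that the estimated drift converges. And, as the authors point out, it does not apply to SMC, whose output is atomic and has infinite KL error.

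For finite-dimensional parameters, convergence to the stationary \emph{set} is classical for EM \cite{Wu} and for Monte Carlo EM \cite{FM}; see \cite{LL} for a particle version of stochastic approximation EM. Convergence to a single, possibly non-isolated, point is usually derived from the \L ojasiewicz inequality \cite{Tad,DK1,DK2}. The closest result of this kind is that of Dereich and Kassing \cite{DK2}, for gradient-like diffusions in $\R^n$. It requires noise of size $t^{-s}$ with $s>1$, which they show to be optimal in their class. An E-step with $L_k$ particles has noise of size $L_k^{-1/2}$, so this corresponds to $L_k\ge k^{2+\epsilon}$.

This paper answers both questions. Theorem \ref{th:set} shows that the conclusions of \cite{GMZ} need only M-step errors that tend to zero. Our main result, Theorem \ref{th:point}, gives norm convergence of the whole sequence under martingale errors whose norms need not be summable. It needs one further hypothesis, that the kernel is bounded relative to $\sigma\sigma^\top$, which holds in all five experiments of \cite{GMZ}. For SMC it yields convergence when $\sum_k(\ln k)/L_k<\infty$, for instance when $L_k\asymp k(\ln k)^{2+\epsilon}$ (Theorem \ref{th:smc}). For KL approximations it yields convergence when $\sum_k\sqrt{\varepsilon_k}<\infty$ (Corollary \ref{cor:KL}). Proposition \ref{prop:sharp} shows that the second condition is exact and that $L_k\asymp k\ln k$ is not enough. We do not close the remaining logarithmic gap.

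The proof starts with a Lyapunov--Schmidt reduction, as in Simon's work on analytic functionals \cite{Sim}. The reduced recursion has unit steps and a state-dependent metric. We do not try to bound the length of its path. Instead we approximate the coordinates by $C^{1,1}$ functions whose drift is bounded by the gap between the loss and its limit, and we prove that these gaps are summable. Both steps use Lipschitz stratifications. Their control of logarithmic derivatives goes back to Mostowski and Parusi\'nski \cite{Par}, and Lai and Song \cite{LS} used them to prove convergence of subgradient sequences; see also \cite{CS}.

\medskip\noindent{\em Layout:} Section \ref{sec:frame} describes the model. Section \ref{sec:EM} treats general approximate EM sequences, Section \ref{sec:smc} treats SMC, and Section \ref{sec:sharp} gives the counterexamples. The geometric lemmas and the finite-dimensional convergence theorem are proved in Appendix \ref{sec:app}.

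\medskip\noindent{\em Notations:} $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ is a Hilbert or operator norm. $B_R$ is the closed ball of radius $R$ about $0$ in the RKHS. We write $\eta(\varphi)=\int\varphi\,d\eta$, and $\|v\|_{\BL}$ for the larger of the supremum and the Lipschitz constant of $v$. Unlabelled constants $c,C>0$ may change from line to line.

\section{Mathematical Framework}\label{sec:frame}
As in \cite{GMZ}, the latent process is the Euler scheme for \eqref{eq:sde},
\[
X_n=X_{n-1}+b(X_{n-1})\Delta+\sigma(X_{n-1})\sqrt\Delta\,\mathsf w_n,\qquad 1\le n\le N_0,
\]
with independent standard Gaussian $\mathsf w_n\in\R^d$ and a fixed law for $X_0$. Put $a=\sigma\sigma^\top$, and let $P_b$ be the law of the path $\bx=(x_0,\dots,x_{N_0})$. The drift lies in the RKHS $\cH$ of a matrix-valued kernel $\kappa$. Define $K_u:\R^d\to\cH$ by $K_uv=\kappa(\cdot,u)v$, so that $K_u^*b=b(u)$. Then
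\begin{equation}\label{eq:exp}
\frac{dP_b}{dP_0}=\exp\Big(\langle\sm,b\rangle-\tfrac12\langle\sC b,b\rangle\Big),
\end{equation}
where
\[
\sm(\bx)=\sum_{n=1}^{N_0}K_{x_{n-1}}a^{-1}(x_{n-1})(x_n-x_{n-1}),\qquad
\sC(\bx)=\Delta\sum_{n=1}^{N_0}K_{x_{n-1}}a^{-1}(x_{n-1})K_{x_{n-1}}^*.
\]

\noindent{\em Observation Model:} The data $y_1,\dots,y_{M_0}$ are fixed. They are recorded at indices $n_1<\dots<n_{M_0}=N_0$ through a density $\rho_{\rm obs}(y|x)$. The unnormalized and normalized filtering distributions of the path are
\[
\gamma_b(d\bx)=\prod_{m=1}^{M_0}\rho_{\rm obs}(y_m|x_{n_m})\,P_b(d\bx),\qquad \nu_b=\gamma_b/\gamma_b(1).
\]

\section{Estimation procedure}
For $\lambda>0$, the loss is the penalized negative log-likelihood $\cL(b)=-\ln\gamma_b(1)+\lambda\|b\|^2$.

\subsection{EM algorithm on RKHS}\label{sec:EM}
Up to a term free of $b$, the M-step risk of a probability measure $\eta$ is $\cR(b,\eta)=-\eta(\ln dP_b/dP_0)+\lambda\|b\|^2$. By \eqref{eq:exp}, its minimizer is
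\begin{equation}\label{eq:Phi}
\Phi(\eta)=(2\lambda+\eta(\sC))^{-1}\eta(\sm).
\end{equation}
The EM map is $\cM(b)=\Phi(\nu_b)$, and the stationary set is $\cS=\{b:\cM(b)=b\}$. An {\em approximate EM sequence} has the form $\hat b_{k+1}=\Phi(\eta_k)$, where $\eta_k$ approximates $\nu_{\hat b_k}$. For any sequence $\{\hat b_k\}$ we write
\[
e_{k+1}=\hat b_{k+1}-\cM(\hat b_k).
\]
The main theorem of \cite{GMZ} concerns the following four properties.
\begin{enumerate}[label=(P\arabic*),nosep]
\item $\cL(\hat b_k)$ converges to a finite limit $\ell_*$.
\item $\{\hat b_k\}$ is precompact in norm, and its limit points lie in $\cS$.
\item Every limit point has loss $\ell_*$.
\item The set of limit points is connected.
\end{enumerate}

\subsection*{Theoretical Analysis}
\begin{assumption}\label{as:model}\
\begin{enumerate}[label=(\alph*),nosep]
\item $\kappa$ is continuous, and $\|\kappa(u,u)\|$, $\|\sigma(u)\|$, $\|a^{-1}(u)\|$ grow at most polynomially.
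\item $\rho_{\rm obs}\le\bar\rho<\infty$, $\gamma_0(1)>0$, and $X_0$ has moments of all orders.
\item $\sup_u\|a^{-1/2}(u)\kappa(u,u)a^{-1/2}(u)\|<\infty$.
\end{enumerate}
\end{assumption}
Conditions (a) and (b) are those used in \cite{GMZ}, without identifiability, and they are in force throughout. They imply that $\cH$ is separable, that every moment of $P_b$ is bounded on $B_R$, and that
\begin{equation}\label{eq:coercive}
\cL(b)\ge\lambda\|b\|^2-M_0\ln\bar\rho .
\end{equation}
Condition (c) is assumed only where stated.

\begin{lemma}\label{lem:basic}
Put $A(b)=2\lambda+\nu_b(\sC)$, and fix $R>0$.
\begin{enumerate}[label=(\roman*),nosep]
\item $\cL$ and $A$ are $C^\infty$, and they and all their derivatives are bounded on $B_R$. Under (c), $\cL$ is real analytic.
\item $\cM(b)=b-A(b)^{-1}\nabla\cL(b)$, so $\cS=\{\nabla\cL=0\}$. For $b\in B_R$ and $e\in\cH$,
\begin{equation}\label{eq:descent}
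\cL(\cM(b)+e)\le\cL(b)-c\|\nabla\cL(b)\|^2+C\|e\|^2 .
\end{equation}
\item A bounded sequence with $\nabla\cL(b_i)\to0$ has a convergent subsequence.
\item There is a finite-rank orthogonal projection $\sP$ such that $\langle\nabla^2\cL(b)v,v\rangle\ge\lambda\|v\|^2$ for $b\in B_R$ and $v\in\ker\sP$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) On a ball, each derivative of \eqref{eq:exp} in $b$ is bounded by $dP_b/dP_0$ times a fixed polynomial in $|\bx|$. Taylor's formula with integral remainder and the moment bounds show that $\gamma_b(1)$ and $\gamma_b(\sC)$ are smooth, with derivatives bounded on balls. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
\cL(b')-\cL(b)\le\cR(b',\nu_b)-\cR(b,\nu_b).
\end{equation}
Taking $b=0$ shows that $\gamma_{b'}(1)$ is bounded away from zero on balls, and the first claim follows. Under (c), $\|\sC\|\le C$, and $\|\sm\|\le C\sum_n|\mathsf w_n|$ under $P_0$. Expanding the exponential in \eqref{eq:exp} then gives an everywhere convergent power series for $\gamma_b(1)$.

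(ii) Differentiation gives
\begin{equation}\label{eq:deriv}
\nabla\cL(b)=2\lambda b-\nu_b(\sm-\sC b),\qquad\nabla^2\cL(b)=A(b)-\mathrm{Cov}_{\nu_b}(\sm-\sC b).
\end{equation}
The formula for $\cM$ follows. For $b'=\cM(b)+e$, the right side of \eqref{eq:jensen} equals $-\frac12\langle A^{-1}\nabla\cL,\nabla\cL\rangle+\frac12\langle Ae,e\rangle$, with $A$ and $\nabla\cL$ evaluated at $b$.

(iii), (iv) Let $\sP_j$ be finite-rank orthogonal projections increasing to $I$. As $u\mapsto K_u$ is norm continuous, $\|(I-\sP_j)K_u\|\to0$ locally uniformly. Hence $(I-\sP_j)(\sm-\sC b)\to0$ uniformly for $b\in B_R$ and $\bx$ in compact sets, and it is dominated by a polynomial. The moment bounds give
\[
\sup_{b\in B_R}\nu_b\big(\|(I-\sP_j)(\sm-\sC b)\|^2\big)\to0 .
\]
In particular $\{\nu_b(\sm-\sC b):b\in B_R\}$ is precompact. Both assertions now follow from \eqref{eq:deriv}.
\end{proof}

We next reduce to finite dimensions. The set $\cS_R=\cS\cap B_R$ is compact. Take $\sP$ from Lemma \ref{lem:basic}(iv) for the radius $R+1$, put $\sQ=I-\sP$, and identify $\sP\cH$ with $\R^n$. By strong convexity along $\ker\sP$ and the implicit function theorem,
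\[
\{b:\|b\|<R+1,\ \sQ\nabla\cL(b)=0\}=\iota(O),
\]
where $O\subset\R^n$ is open and contains $\sP\cS_R$, and $\iota$ is smooth with $\sP\iota(u)=u$. Under (c), $\iota$ is analytic. Strong convexity also gives
\begin{equation}\label{eq:v}
\|b-\iota(\sP b)\|\le\|\nabla\cL(b)\|/\lambda\qquad(b\in B_{R+1},\ \sP b\in O).
\end{equation}
Every point of $\sP\cS_R$ is critical for $\cL\circ\iota$. So $\cL(\cS)$ is Lebesgue null, by Sard's theorem. The next result uses this fact in the manner of \cite{Ben,FM}.

\begin{theorem}\label{th:set}\
\begin{enumerate}[label=(\roman*),nosep]
\item For each $\ell\notin\cL(\cS)$ there is $\epsilon>0$ such that $\cL(b)\le\ell$ and $\|e\|\le\epsilon$ imply $\cL(\cM(b)+e)\le\ell$.
\item Suppose that $e_{k+1}1\{\hat b_k\in B_R\}\to0$ for every $R$. Then either $\|\hat b_k\|\to\infty$, or (P1)--(P4) hold.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) The set $\{\cL\le\ell\}$ is bounded by \eqref{eq:coercive}. The supremum of $\cL\circ\cM$ on it is less than $\ell$, since otherwise \eqref{eq:descent} and Lemma \ref{lem:basic}(iii) would give a stationary point with loss $\ell$. The claim follows because $\cL$ is Lipschitz on balls.

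(ii) If $\|\hat b_k\|\not\to\infty$, then $\ell_*=\liminf\cL(\hat b_k)$ is finite. For each $\ell>\ell_*$ outside $\cL(\cS)$, part (i) shows that eventually $\cL(\hat b_k)\le\ell$. This proves (P1), boundedness, and $e_k\to0$. Now \eqref{eq:descent} gives $\nabla\cL(\hat b_k)\to0$, whence (P2), (P3) and $\hat b_{k+1}-\hat b_k\to0$. A precompact sequence with vanishing increments has a connected limit set.
\end{proof}

Thus any scheme with $\Phi(\hat\nu_b^{(L)})\to\cM(b)$ for each $b$ satisfies (P1)--(P4), if $L$ is taken large enough at each step. We now state the main result.

\begin{theorem}\label{th:point}
Assume (c), and let $\{\hat b_k\}$ be adapted to a filtration $\{\cF_k\}$. Fix $R$. Let $\{\delta_k\}$ be positive, deterministic, nonincreasing and summable. Let $\{\zeta_k\}$ be $\cH$-valued martingale differences with
\begin{equation}\label{eq:subg}
\EE\big[\exp(\|\zeta_{k+1}\|^2\ln k/\delta_k)\,\big|\,\cF_k\big]\le2\qquad(k\ge2).
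\end{equation}
Almost surely on the event that $\sup_k\|\hat b_k\|\le R$ and $\|e_{k+1}-\zeta_{k+1}\|=O(\delta_k)$, the sequence converges in norm to a point $\hat b_\infty\in\cS$. Moreover, for some $\beta\in(0,1)$,
\begin{equation}\label{eq:rate}
|\cL(\hat b_k)-\cL(\hat b_\infty)|=O(\bar\delta_k),\qquad\max_{k\le j\le2k}\|\hat b_j-\hat b_k\|^2=O(k\bar\delta_k),
\end{equation}
where $\bar\delta_k=k^{-1-\beta}+\sum_{j:\,2^j\ge k/4}\delta_{2^j}$.
\end{theorem}
\begin{proof}
We verify the hypotheses of Theorem \ref{th:finite}. By \eqref{eq:subg} and Borel--Cantelli, $\|\zeta_{k+1}\|^2=O(\delta_k)$ a.s. So on the stated event $\|e_{k+1}\|^2=O(\delta_k)$, Theorem \ref{th:set} applies, and $\dist(\hat b_k,\cS_R)\to0$.

Let $\chi:\R^n\to[0,1]$ be a semialgebraic $C^1$ function with compact support in $O$, equal to $1$ near $\sP\cS_R$. Since $\cL\circ\iota$ is analytic, $f=\chi\cdot(\cL\circ\iota-\ell)$ is definable for each $\ell$, in the sense of the Appendix. It therefore has finitely many critical values, so $\cL(\cS_R)$ is finite. We may thus fix $\ell$ and work on the event that $z_k=\cL(\hat b_k)-\ell\to0$.

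For $u\in O$ put
\[
J(u)=D\iota(u),\qquad G(u)=\big(J(u)^*A(\iota(u))J(u)\big)^{-1},\qquad\Pi(u)=G(u)J(u)^*A(\iota(u)).
\]
Then $\Pi J=I$. Extend $G$ from a neighbourhood of $\sP\cS_R$ to $\R^n$ as $\chi G+(1-\chi)I$. For $b$ in a small neighbourhood of $\cS_R$, write $u=\sP b$, $v=b-\iota(u)$, and define
\[
U(b)=u+\Pi(u)v .
\]
Then $DU(b)=\sP+\Pi(I-J\sP)+O(\|v\|)=\Pi(u)+O(\|v\|)$. Differentiating $\sQ\nabla\cL(\iota(u))=0$ gives $J^*\nabla^2\cL(\iota(u))\sQ=0$. As $v=\sQ v$, Taylor's formula yields
\[
J(u)^*\nabla\cL(b)=\nabla f(u)+O(\|v\|^2),\qquad\cL(b)-\ell=f(u)+O(\|v\|^2).
\]
Together with \eqref{eq:v}, this gives
\[
\Pi(u)A(b)^{-1}\nabla\cL(b)=G(u)\nabla f(u)+O(\|\nabla\cL(b)\|^2).
\]
When $\hat b_k$ lies in the neighbourhood, put $x_k=U(\hat b_k)$, $u_k=\sP\hat b_k$ and $\xi_{k+1}=\Pi(u_k)\zeta_{k+1}$. Otherwise set all three to zero. Expand $U$ to second order along $\hat b_{k+1}-\hat b_k=-A(\hat b_k)^{-1}\nabla\cL(\hat b_k)+e_{k+1}$. The estimates above show that each term on the left of \eqref{eq:rec} is $O(\|\nabla\cL(\hat b_k)\|^2+\delta_k)$. By \eqref{eq:descent},
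\[
\|\nabla\cL(\hat b_k)\|^2\le C(z_k-z_{k+1})+O(\delta_k).
\]
So Theorem \ref{th:finite} applies, with $\delta_k$ multiplied by a constant. Its conclusions pass to $\hat b_k$, because $\hat b_k=\iota(x_k)+O(\|\nabla\cL(\hat b_k)\|)$ and the last display gives $\|\nabla\cL(\hat b_k)\|^2=O(\bar\delta_k)$.
\end{proof}

\begin{corollary}\label{cor:KL}
Assume (c). Let $\hat b_{k+1}=\Phi(\eta_k)$ with $\KL(\eta_k\|\nu_{\hat b_k})\le\varepsilon_k$, where $\varepsilon_k>0$ is nonincreasing and $\sum_k\sqrt{\varepsilon_k}<\infty$. Then $\hat b_k$ converges in norm to a point of $\cS$. In particular, exact EM converges from every starting point.
\end{corollary}
\begin{proof}
Under (c), $\sC$ is bounded and $\nu_b(e^{2\|\sm\|})$ is bounded on balls. So $\sm$ is integrable under any $\eta$ with $\KL(\eta\|\nu_b)<\infty$. For such $\eta$,
\[
\cL(b')-\cL(b)=\cR(b',\eta)-\cR(b,\eta)+\KL(\eta\|\nu_b)-\KL(\eta\|\nu_{b'}).
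\]
As in \cite{GMZ}, this gives $\cL(\hat b_{k+1})\le\cL(\hat b_k)+\varepsilon_k$, so the sequence is bounded. For unit $v\in\cH$ and $0<t\le1$, the Donsker--Varadhan inequality gives $t\langle v,(\eta_k-\nu_{\hat b_k})(\sm)\rangle\le\varepsilon_k+Ct^2$. Take $t=\sqrt{\varepsilon_k}$, and use Pinsker's inequality for $\sC$. By \eqref{eq:Phi}, $\|e_{k+1}\|=O(\sqrt{\varepsilon_k})$. Apply Theorem \ref{th:point} with $\zeta_k=0$ and $\delta_k=\sqrt{\varepsilon_k}$.
\end{proof}

\subsection{SMC and convergence of the SMC-EM sequence}\label{sec:smc}
Let $p_{b,m}$ be the law under $P_b$ of the segment $(x_n)_{n_{m-1}<n\le n_m}$ given the past, where $n_0=0$. Let $q_{b,m}\gg p_{b,m}$ be a proposal kernel, measurable in $b$, and put
\[
w_{b,m}=\rho_{\rm obs}(y_m|x_{n_m})\,dp_{b,m}/dq_{b,m}.
\]
The filter starts with $L$ independent copies of $X_0$, each of weight $W^l=1$. At stage $m$ it extends the paths $\bx^l$ independently by $q_{b,m}$ and multiplies their weights by $w_{b,m}$. It may then resample multinomially, giving each new particle the average of the old weights. The decision to resample may depend on the current particles, for example through the effective sample size. The output is $\hat\gamma_b^L=L^{-1}\sum_lW^l\delta_{\bx^l}$.

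The {\em SMC-EM sequence} starts at a fixed $\hat b_0$ and takes for $\eta_k$ the normalization of $\hat\gamma^{L_k}_{\hat b_k}$, computed with fresh randomness. If all weights vanish, we skip resampling and put $\hat b_{k+1}=\hat b_k$.

\begin{assumption}\label{as:w}
For all $p\ge1$ and $R$, the integrals $\int w_{b,m}^p\,dq_{b,m}$ are bounded uniformly in $b\in B_R$, in $m$ and in the past.
\end{assumption}
This holds for the bootstrap proposal $q_{b,m}=p_{b,m}$, and for any proposal mixed with a fixed positive fraction of $p_{b,m}$. It therefore covers the linear-SDE proposal of \cite{GMZ} after such mixing. We do not claim it for that proposal without mixing.

Let $\varphi=(1,\sm,\sC)$. With the Hilbert--Schmidt norm on its last entry, $\varphi$ is a Hilbert-valued function of polynomial growth.

\begin{lemma}\label{lem:smc}
Under Assumption \ref{as:w}, $D=(\hat\gamma_b^L-\gamma_b)(\varphi)$ satisfies $\EE D=0$, $\EE\|D\|^2\le C/L$, and
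\begin{equation}\label{eq:tail}
\PP(\sqrt L\,\|D\|>t)\le Ce^{-ct^2}+C_pL^{-p}\qquad(t>0,\ p\ge1),
\end{equation}
with constants uniform over $b\in B_R$.
\end{lemma}
\begin{proof}
Call an event negligible if its probability is $O(L^{-p})$ for every $p$. The filter performs at most $2M_0+1$ operations, and in each of them the new particles are conditionally independent. For $p\ge1$ and $r\ge0$, put $T_{p,r}=L^{-1}\sum_l\big(W^l(1+|\bx^l|)^r\big)^p$. Each operation after the first satisfies
\begin{equation}\label{eq:T}
\EE[T^{\rm new}_{p,r}\mid\text{past}]\le CT^{\rm old}_{p,r'}
\end{equation}
for some $r'$. For propagation this follows from
\[
\int w^p(1+|\bx|)^{pr}dq\le\Big(\int w^{2p-1}dq\Big)^{1/2}\Big(\bar\rho\int(1+|\bx|)^{2pr}dp_{b,m}\Big)^{1/2}.
\]
For resampling, the left side of \eqref{eq:T} is $T_{1,0}^{p-1}T_{1,pr}\le T_{p,pr}$. Hence all $\EE T_{p,r}$ are bounded. By the conditional Marcinkiewicz--Zygmund inequality, $T^{\rm new}_{p,r}$ differs from its conditional mean by $O(L^{-1/2})$ in every $L^s$. Induction using \eqref{eq:T} now gives $T_{p,r}\le C_{p,r}$ outside a negligible event.

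We use the usual martingale decomposition \cite{Del}. Put
\[
\varphi_m=\EE_b\Big[\varphi\prod_{i>m}\rho_{\rm obs}(y_i|x_{n_i})\,\Big|\,x_0,\dots,x_{n_m}\Big],
\]
which has polynomial growth. The successive values of $L^{-1}\sum_lW^l\varphi_m(\bx^l)$ form a martingale from $\gamma_b(\varphi)$ to $\hat\gamma^L_b(\varphi)$. Revealing the particles one at a time writes $D=\sum_jd_j$, where the $d_j$ are martingale differences and $\sum_j\EE\|d_j\|^p\le C_pL^{1-p}$. This proves the first two claims. Also $\sum_j\EE[\|d_j\|^2\mid\text{past}]\le C/L$ outside a negligible event.

Truncate each $d_j$ at norm $L^{-3/4}$ and recentre it. This changes $D$ by a variable of mean norm $O(L^{-(p-1)/4})$ for every $p$, hence by at most $L^{-1/2}$ outside a negligible event. Stop the new martingale before its sum of conditional variances exceeds $C/L$. A Hilbert-valued martingale with increments bounded by $y$ and conditional variances summing to at most $v$ exceeds $x$ in norm with probability at most $2\exp(-x^2/(2v+2xy/3))$ \cite{Pin}. This gives \eqref{eq:tail} for $t\le L^{1/4}$. For larger $t$ the event is negligible.
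\end{proof}

\begin{theorem}\label{th:smc}
Let Assumption \ref{as:w} hold, and let the deterministic particle numbers satisfy $L_k\ge L_*(k+1)^\alpha$ for some $\alpha,L_*>0$.
\begin{enumerate}[label=(\roman*),nosep]
\item Almost surely, either $\|\hat b_k\|\to\infty$ or (P1)--(P4) hold. The first event has probability at most $C_pL_*^{-p}$ for every $p$, where $C_p$ does not depend on $L_*$.
\item Assume also (c), that $L_k$ is nondecreasing, and that
\[
\sum_{k\ge1}\frac{\ln k}{L_k}<\infty .
\]
Then, almost surely on the second event, $\hat b_k$ converges in norm to a point $\hat b_\infty\in\cS$. If $\alpha>1$, then for some random $\beta>0$,
\[
\|\hat b_k-\hat b_\infty\|^2=O\big(k^{1-\alpha}\ln k+k^{-\beta}\big).
\]
\item Choose $R_0$ with $\lambda R_0^2>\cL(\hat b_0)+M_0\ln\bar\rho$, and replace any iterate outside $B_{R_0}$ by $\hat b_0$. Then there are a.s.\ finitely many such restarts, and (i) and (ii) hold with the first event having probability zero.
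\end{enumerate}
\end{theorem}
\begin{proof}
Put $\Psi(t,m,S)=(2\lambda t+S)^{-1}m$. By \eqref{eq:Phi}, $\cM(b)=\Psi(\gamma_b(\varphi))$ and $\hat b_{k+1}=\Psi(\hat\gamma^{L_k}_{\hat b_k}(\varphi))$. The first two derivatives of $\Psi$ are bounded within a fixed distance of $\{\gamma_b(\varphi):b\in B_R\}$.

(i) For each $\epsilon>0$, Lemma \ref{lem:smc} gives $\PP(\hat b_k\in B_R,\ \|e_{k+1}\|>\epsilon)\le CL_k^{-p}$. For $p>1/\alpha$ these probabilities have sum at most $CL_*^{-p}$. Borel--Cantelli and Theorem \ref{th:set}(ii) give the dichotomy. Theorem \ref{th:set}(i) gives
\begin{equation}\label{eq:stay}
\PP\big(\sup\nolimits_k\cL(\hat b_k)>\ell\big)\le CL_*^{-p}\qquad\text{for }\ell>\cL(\hat b_0),\ \ell\notin\cL(\cS).
\end{equation}

(ii) The hypotheses imply $L_k\ge ck$. Fix an integer $R$. Let $D_{k+1}$ be the error of Lemma \ref{lem:smc} at step $k$ if $\hat b_k\in B_R$, and zero otherwise. Put
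\[
D'_{k+1}=D_{k+1}1\{L_k\|D_{k+1}\|^2\le K\ln k\}.
\]
For large $K$, \eqref{eq:tail} gives $\PP(D'_{k+1}\ne D_{k+1}|\cF_k)\le Ck^{-4}$. Thus $D'_{k+1}=D_{k+1}$ eventually, and $\|\EE[D'_{k+1}|\cF_k]\|\le Ck^{-2}L_k^{-1/2}$. When $t^2\le K\ln k$ and $p$ is large, the first term of \eqref{eq:tail} dominates the second up to a constant. So $\sqrt{L_k}\|D'_{k+1}\|$ has uniform conditional Gaussian tails. Define
\[
\zeta_{k+1}=D\Psi(\gamma_{\hat b_k}(\varphi))\big(D'_{k+1}-\EE[D'_{k+1}|\cF_k]\big),\qquad
\delta_k=C\Big(k^{-2}+\sup_{j\ge k}\frac{\ln j}{L_j}\Big).
\]
For large $C$, \eqref{eq:subg} holds. Taylor's formula gives $e_{k+1}-\zeta_{k+1}=O(\delta_k)$ a.s.\ on $\{\sup_k\|\hat b_k\|\le R\}$. Since $L_k$ is nondecreasing,
\[
\sum_k\sup_{j\ge k}\frac{\ln j}{L_j}\le\sum_i\frac{2^{i+1}(i+1)}{L_{2^i}}<\infty .
\]
Theorem \ref{th:point} now gives convergence. Summing the displacement bound in \eqref{eq:rate} over dyadic blocks gives the rate.

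(iii) By \eqref{eq:coercive}, there is $\ell>\cL(\hat b_0)$ outside $\cL(\cS)$ with $\{\cL\le\ell\}\subset B_{R_0}$. As in (i), the errors before replacement tend to zero a.s. By Theorem \ref{th:set}(i), a sufficiently late restart is the last one. The proofs of the dichotomy and of (ii) concern only large $k$, so they apply to this bounded sequence.
\end{proof}

\subsection{Sharpness of the conditions}\label{sec:sharp}
\begin{proposition}\label{prop:sharp}
There are a model with Gaussian kernel satisfying (a)--(c) and a starting point with the following properties.
\begin{enumerate}[label=(\roman*),nosep]
\item If $\varepsilon_k\to0$ and $\sum_k\sqrt{\varepsilon_k}=\infty$, some approximate EM sequence with $\KL(\eta_k\|\nu_{\hat b_k})\le\varepsilon_k$ has a circle as its limit set.
\item If $L_k\ge L_*(k+1)^\alpha$ with $\alpha>0$, and $\sum_k1/L_k=\infty$, then the bootstrap SMC-EM sequence is bounded and nonconvergent with probability at least $1-C_pL_*^{-p}$.
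\end{enumerate}
\end{proposition}
\begin{proof}
Take $d=2$, $N_0=M_0=\Delta=1$, $X_0=0$, $\sigma=I$, $\lambda=\frac12$ and $\kappa(u,v)=e^{-|u-v|^2}I$. Observe $|X_1|$ with standard Gaussian noise. Then $\Phi(\eta)=K_0\eta(x_1)/2$, so we identify $K_0\theta$ with $\theta\in\R^2$. The loss is radial, and $\cM(\theta)$ is a positive multiple of $\theta$.

For a large observation $y$, direct integration gives $\cL(0)=y^2/4+O(\ln y)$. If $|\theta_0|=y/3$, restricting the likelihood integral to $|x_1-2\theta_0|\le1$ gives $\cL(\theta_0)\le y^2/6+O(y)$. Fix a large $y$ and $\ell\notin\cL(\cS)$ with $\cL(\theta_0)<\ell<\cL(0)$. The set $\Theta=\{\theta:\cL(\theta)\le\ell\}$ is compact and omits $0$.

(i) As $\{\nu_\theta\}$ is an exponential family, $\KL(\nu_{\theta'}\|\nu_\theta)\le C|\theta'-\theta|^2$ on $\Theta$. Take $\eta_k=\nu_{\theta_k'}$, where $\theta_k'$ is $\theta_k$ rotated by the angle $c\sqrt{\varepsilon_k}$ and $c$ is small. The radius $|\theta_k|$ evolves as in exact EM and has a positive limit. The angle tends to infinity with vanishing increments.

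(ii) With one observation we use no resampling. By \eqref{eq:stay}, the sequence stays in $\Theta$ with the stated probability. Let $\omega_{k+1}\in(-\pi,\pi)$ be the angle from $\theta_k$ to $\theta_{k+1}$, or zero if there is no such angle. By reflection symmetry, the $\omega_k$ are bounded martingale differences. The component of $\theta_{k+1}$ orthogonal to $\theta_k$ is $\sum_lW^l\mathsf w^l_\perp/(2\sum_lW^l)$. The summands $W^l\mathsf w^l_\perp$ are conditionally independent and symmetric. Their variances are bounded below and their moments are bounded above, uniformly on $\Theta$. So the central limit theorem gives $\EE[\omega_{k+1}^2|\cF_k]\ge c/L_k$ for $\theta_k\in\Theta$ and large $k$. A martingale with bounded increments a.s.\ fails to converge where its conditional variances have infinite sum. Hence $\theta_k$ cannot converge in $\Theta$.
\end{proof}

The choice $\varepsilon_k=(k+1)^{-2}$ shows that the summable KL errors of \cite{GMZ} do not by themselves give convergence.

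\appendix
\section{Appendix}\label{sec:app}
\subsection{Definable sets}
{\em Definable} means globally subanalytic, that is, definable in the o-minimal structure $\R_{\rm an}$. A definable family consists of the fibres of one definable set. We use the standard facts in \cite{DM}: closure under first-order formulas, $C^1$ cell decomposition, definable choice, existence of limits of bounded definable curves, finiteness of the set of critical values, and polynomial boundedness. We also need the following five results. In (G1), (G2) and (G4), the constants depend only on the family.

\begin{enumerate}[label=(G\arabic*)]
\item {\em Uniform Lipschitz stratification} \cite[Theorem 1.3.5]{HY}. A definable family of closed $D$-dimensional sets $F$ has a definable family of filtrations by closed sets $\emptyset=F^{-1}\subset F^0\subset\dots\subset F^D=F$ as follows. Each stratum $\mathring F^j=F^j\setminus F^{j-1}$ is empty or a $j$-dimensional $C^1$ manifold. For $x\in\mathring F^j$, let $\pi_x$ be the orthogonal projection onto $T_x\mathring F^j$, and put $\pi_x^\perp=I-\pi_x$ and $D_e=\dist(x,F^e)\in(0,\infty]$ for $e<j$. Put $e_0=j$, and let $e_1>\dots>e_m$ list the $e<j$ with $D_e<\infty$ and $D_{e-1}\ge8D_e$. Let $x^l$ be a point of $F^{e_l}$ nearest to $x$. Then
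\[
\|\pi_x^\perp\pi_{x^1}\cdots\pi_{x^l}\|\le\frac{C|x-x^1|}{D_{e_l-1}}\quad(l\ge1),\qquad
\|(\pi_x-\pi_y)\pi_{x^1}\cdots\pi_{x^l}\|\le\frac{C|x-y|}{D_{e_l-1}}\quad(l\ge0),
\]
whenever $y\in\mathring F^j$ and $|x-y|\le D_{j-1}/4$.

\item {\em Quasi-convex decomposition} \cite{KP}. Each member of a definable family is a union of at most $C$ pieces, in each of which any two points $x,y$ are joined by a path of length at most $C|x-y|$.

\item {\em Limits} \cite{vdD,LiSp}. A Kuratowski limit of closed members of a definable family, all of dimension at most $j$, is definable and has dimension at most $j$. (The references treat compact sets. To reduce to that case, map the space semialgebraically onto an open ball and take closures.)

\item {\em Preparation} \cite{DS}. For each member $\phi$ of a definable family of real functions of one variable, the domain splits into at most $m_0$ intervals or points. On each of them $\phi(r)=A|r-\theta|^q\,U(r)$, where $A,\theta$ are constants, $\frac12\le U\le2$, and $q$ lies in a fixed finite set.

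\item {\em Lipschitz selection} \cite{FS}. Assign a compact convex subset of $\R^n$ to each point of a metric space. If every set of at most $2^n$ points has a $C$-Lipschitz selection, then the whole space has a $c_nC$-Lipschitz selection, with $c_n$ depending only on $n$.
\end{enumerate}

\subsection{Auxiliary Results}
Fix a definable $C^1$ function $f:\R^n\to\R$ with compact support. Its rescalings form the definable family
\[
\cG=\big\{x\mapsto(f(\bar x+rx)-\bar z)/h:\ \bar x\in\R^n,\ \bar z\in\R,\ r,h>0\big\}.
\]
In the setting of (G1), call a vector field $v$ {\em tangent} on $E\subset F$ if $\pi_x^\perp v(x)=0$ on $E$. Put $d_j(x)=\min\{1,\dist(x,F^j)\}$. The next lemma is a standard consequence of (G1); compare \cite{Par}.

\begin{lemma}\label{lem:normal}
If $v$ is tangent on $F^{j-1}$, then $x\mapsto\pi_x^\perp v(x)$ has $\BL$ norm at most $C\|v\|_{\BL}$ on $F^j$. Moreover, $\|\pi_x-\pi_y\|\le C|x-y|/d_{j-1}(x)$ for $x,y\in\mathring F^j$.
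\end{lemma}
\begin{proof}
Let $\|v\|_{\BL}\le1$ and $x\in\mathring F^j$. With $x^0=x$ and $v(x^{m+1})$ read as zero,
\[
v(x)=\sum_{l=0}^m\pi_{x^1}\cdots\pi_{x^l}\big(v(x^l)-v(x^{l+1})\big).
\]
For $l<m$ we have $|x^l-x^{l+1}|\le CD_{e_l-1}$, while $D_{e_m-1}=\infty$. So (G1) gives $|\pi_x^\perp v(x)|\le CD_{j-1}$, and $|(\pi_x-\pi_y)v(x)|\le C|x-y|$ when $|x-y|\le D_{j-1}/4$. The second bound handles such close pairs, and the first handles all other pairs. For the last claim, take $v=d_{j-1}(\cdot)e$ with $e$ a unit vector.
\end{proof}

Two remarks will be used for a bounded Lipschitz field $V$ tangent on all of $F$. First, its flow preserves each stratum: by uniqueness, an orbit spends an open set of times in each stratum. Second, suppose $F$ contains a $C^1$ manifold and agrees with it near a dense set of that manifold's points. Then $V$ is tangent to the manifold at those points, and hence everywhere on it by continuity.

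\begin{lemma}\label{lem:helm}
Fix $\vartheta>0$ and $K\ge1$. Let $g\in\cG$ and $x_0\in\R^n$. Let $W$ be a vector field and $G\succeq K^{-1}I$ a symmetric matrix field, both with $\BL$ norm at most $K$. Then there is a function $\psi$ with
\[
|\psi|\le\vartheta,\qquad\|\nabla\psi\|_{\BL}\le C,\qquad G(x_0)\nabla\psi(x_0)=W(x_0),\qquad|(W-G\nabla\psi)\cdot\nabla g|\le C|g|,
\]
where $C$ depends only on $f$, $\vartheta$ and $K$.
\end{lemma}
\begin{proof}
For $\mu>0$, apply (G1) to
\[
F=\{z=0\}\cup\{z=\mu g(x)\}\cup\{x=x_0\}\subset\R^n\times\R .
\]
Split the strata by (G2), and list the pieces $E_1,\dots,E_M$ in order of increasing stratum dimension. The number $M$ is uniformly bounded. Put $\tilde G(x,z)=\mathrm{diag}(G(x),1)$. Starting from $v=(W,0)$, we make $v$ tangent on one piece after another by subtracting $\tilde G$-gradients.

Suppose $v$ is tangent on $E'=E_1\cup\dots\cup E_{l-1}$, and let $E_l\subset\mathring F^j$. Then $F^{j-1}\subset E'$. On $F^j$ define
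\[
\mathsf n(p)=(\pi_p^\perp\tilde G(p)\pi_p^\perp+\pi_p)^{-1}\pi_p^\perp v(p).
\]
This vector is normal to the stratum, it vanishes on $E'$, and $v-\tilde G\mathsf n$ is tangent on $F^j$. Both parts of Lemma \ref{lem:normal}, with the resulting bound $|\pi_p^\perp v(p)|\le Cd_{j-1}(p)$, give $\|\mathsf n\|_{\BL}\le C$. We claim that
\begin{equation}\label{eq:whitney}
|\mathsf n(p)\cdot(p'-p)|\le C|p'-p|^2\qquad(p,p'\in E'\cup E_l).
\end{equation}
If either point is in $E'$, this follows from the Lipschitz bound. Otherwise join the points by a path $\Gamma$ in $E_l$ as in (G2). Since $\mathsf n(\Gamma)\cdot\dot\Gamma=0$ a.e.,
\[
\mathsf n(p)\cdot(p'-p)=\int(\mathsf n(p)-\mathsf n(\Gamma))\cdot\dot\Gamma ,
\]
and \eqref{eq:whitney} follows.

Whitney's $C^{1,1}$ extension theorem \cite[Chapter VI]{St} now gives $\psi_l$ with $\|\nabla\psi_l\|_{\BL}\le C$ such that $\psi_l=0$ and $\nabla\psi_l=\mathsf n$ on $E'\cup E_l$. Replace $\psi_l$ by $(\vartheta/M)\sin(M\psi_l/\vartheta)$, which keeps these properties with a larger $C$. Then $v-\tilde G\nabla\psi_l$ is tangent on $E'\cup E_l$.

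After $M$ steps we have $\psi^\mu=\sum_l\psi_l$ with $|\psi^\mu|\le\vartheta$ and $\|\nabla\psi^\mu\|_{\BL}\le C$. The field $V=(V^x,V^z)=(W,0)-\tilde G\nabla\psi^\mu$ is tangent on $F$, and hence to each of the three manifolds that form $F$. Thus
\[
V^x(x_0,0)=0,\qquad V^z(x,0)=0,\qquad V^z(x,\mu g(x))=\mu\,V^x(x,\mu g(x))\cdot\nabla g(x).
\]
As $V^z$ is Lipschitz, $|V^x(x,\mu g(x))\cdot\nabla g(x)|\le C|g(x)|$. No constant depends on $\mu$. Let $\mu\to0$ along a sequence for which $\psi^\mu$ converges locally in $C^1$, and restrict the limit to $z=0$.
\end{proof}

\begin{definition}\label{def:adm}
A vector $(w,\zeta)\in\R^n\times\R$ is {\em $C$-admissible} for $g$ at $(x_0,c)$ if there is a field $W$ with $\|W\|_{\BL}\le C$, $W(x_0)=w$ and
\[
W(x)\cdot\nabla g(x)\ge\zeta-C\big(|x-x_0|+|g(x)-c|\big)\qquad(x\in\R^n).
\]
Let $\Lambda(g)\in[1,\infty]$ be the infimum of those $C\ge1$ such that every set of at most $2^n$ points carries a field $W$ with $\|W\|_{\BL}\le C$ and $W\cdot\nabla g\ge1-C(|x|+|g|)$ on that set.
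\end{definition}
The function $1/\Lambda(g)$ is definable in the parameters of $g\in\cG$. By (G5), $\Lambda(g)\le C$ implies that some $(w,1)$ is $2c_nC$-admissible at $(0,0)$.

\begin{lemma}\label{lem:tangent}
Every sequence $\{g_i\}\subset\cG$ has a subsequence for which there is a finite $C^1$ cell decomposition of $\R^n\times\R$ with the following property. Let $p$ lie in a cell $S$. Along a further subsequence, each vector of $T_pS$ is a limit of vectors that are $C$-admissible for $g_i$ at $p$, with $C$ independent of $i$.
\end{lemma}
\begin{proof}
Choose $\mu_i>0$ with $\mu_i(1+\|g_i\|_{\BL})\to0$, and apply (G1) to
\[
F_i=\{z=0\}\cup\{z=\mu_i(g_i(x)-c)\}\subset\R^{n+2},
\]
with coordinates $(x,c,z)$. Pass to a subsequence along which each $F_i^j$ has a Kuratowski limit $F^j_\infty$. The largest limit is $\{z=0\}$, which we identify with $\R^n\times\R$. By (G3), there is a cell decomposition compatible with all the $F^j_\infty$.

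Let $p\in S\subset F_\infty^j\setminus F_\infty^{j-1}$. Choose $p_i\in F_i^j$ tending to $p$. Then $\liminf d_{j-1}(p_i)>0$. For a unit vector $e\in T_{p_i}\mathring F_i^j$, the field $d_{j-1}(\cdot)e/d_{j-1}(p_i)$ vanishes on $F_i^{j-1}$. Subtract a bounded Lipschitz extension of its normal part on $F_i^j$, then do the same on $F_i^{j+1}$, and so on. By Lemma \ref{lem:normal}, the result has bounded $\BL$ norm, is tangent on $F_i$, and equals $e$ at $p_i$. Do this for an orthonormal basis and pass to locally uniform limits. We obtain Lipschitz fields $V^1,\dots,V^j$, orthonormal at $p$, whose flows $\phi^l_t$ preserve $F^j_\infty$.

Their values at $p$ span a space containing $T_pS$. If not, take a $C^1$ curve $\Gamma$ in $S$ through $p$ with velocity outside that span. The map
\[
(t_0,\dots,t_j)\mapsto\phi^1_{t_1}\circ\dots\circ\phi^j_{t_j}(\Gamma(t_0))\in F^j_\infty
\]
differs from an injective affine map by a map whose Lipschitz constant tends to zero near the origin. So it is bi-Lipschitz there, which contradicts $\dim F^j_\infty\le j$.

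Each vector of $T_pS$ is therefore the limit of $V_i(p)$, for fields $V_i=(V_i^x,V_i^c,V_i^z)$ of bounded $\BL$ norm that are tangent to both hypersurfaces of $F_i$. Write $p=(x_0,c)$. At the points $(x,c,\mu_i(g_i(x)-c))$, tangency gives
\[
\mu_i|V_i^x\cdot\nabla g_i-V_i^c|=|V_i^z|\le C\mu_i|g_i(x)-c|.
\]
So the field $W_i(x)=V_i^x(x,c,\mu_i(g_i(x)-c))$ shows that $(W_i(x_0),V_i^c(p))$ is admissible with a bounded constant. These vectors have the required limit.
\end{proof}

\begin{corollary}\label{cor:Lambda}\
\begin{enumerate}[label=(\roman*),nosep]
\item Let $\{g_i\}\subset\cG$, and let $I$ be an open interval. There are $c\in I$, a neighbourhood of $(0,c)$ and a constant $C$ such that, along a subsequence, $\Lambda(g_i(x'+\cdot)-c')\le C$ for all $(x',c')$ in that neighbourhood.
\item Put $g_{y,r}(x)=f(y+rx)/f(y)-1$. There are $C_0,r_0>0$ and $\beta\in(0,1)$ such that $\Lambda(g_{y,r})\le C_0$ whenever $f(y)>0$ and $f(y)^\beta<r\le r_0$.
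\end{enumerate}
\end{corollary}
\begin{proof}
(i) Some cell of Lemma \ref{lem:tangent} contains a segment of $\{0\}\times I$. At an interior point $(0,c)$ of that segment, $(0,1)$ is tangent. So there are $C$-admissible vectors $(w_i,\zeta_i)$ with $\zeta_i\ge\frac34$, and we may take $C\ge1$. If $C(|x'|+|c'-c|)\le\frac14$, doubling their fields shows that $\Lambda(g_i(x'+\cdot)-c')\le2C$.

(ii) We claim that for some $C_0$ the definable function
\[
\phi(r)=\inf\big(\{1\}\cup\{f(y):f(y)>0,\ \Lambda(g_{y,r})>C_0\}\big)
\]
is positive for all $r>0$. Polynomial boundedness then gives $\phi(r)\ge r^{1/\beta}$ for small $r$, which is (ii).

Suppose the claim fails. By definable choice, for each integer $i$ there are $r_i>0$ and a bounded definable curve $y_i(t)$, defined for small $t>0$, with $f(y_i(t))=t$ and $\Lambda(g_{y_i(t),r_i})>i$. Choose $t_i$ so small that $|y_i(t)-y_i(0+)|\le r_i/i$ for $t\le2t_i$. Apply (i) to $g_i(x)=f(y_i(0+)+r_ix)/t_i$ and $I=(1,2)$. For the resulting $c$,
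\[
g_{y_i(ct_i),r_i}=(g_i(x_i'+\cdot)-c)/c\qquad\text{with }x_i'\to0 .
\]
Since $\Lambda(g/c)\le c\Lambda(g)$ for $c\ge1$, these functions have bounded $\Lambda$ along a subsequence. This is a contradiction.
\end{proof}

\subsection{A finite-dimensional convergence theorem}
\begin{theorem}\label{th:finite}
Let $f$ be as above, and let $G$ be a bounded, Lipschitz, uniformly positive definite symmetric matrix field. Let $\{\delta_k\}$ be positive, deterministic, nonincreasing and summable. Let $x_k,u_k\in\R^n$ and $z_k\in\R$ be adapted, and let $\xi_k\in\R^n$ be martingale differences satisfying \eqref{eq:subg}. Consider the event that $\{x_k\}$ is bounded, that $z_k\to0$, and that for some $K$ and all large $k$,
\begin{equation}\label{eq:rec}
\begin{aligned}
&|x_{k+1}-x_k+G(u_k)\nabla f(u_k)-\xi_{k+1}|+|x_{k+1}-x_k|^2+|x_k-u_k|^2\\
&\qquad+|\nabla f(u_k)|^2+|z_k-f(u_k)|\ \le\ q_k:=K(z_k-z_{k+1}+K\delta_k).
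\end{aligned}
\end{equation}
Almost surely on this event, $x_k$ converges, $|z_k|=O(\bar\delta_k)$, and $\max_{k\le j\le2k}|x_j-x_k|^2=O(k\bar\delta_k)$. Here $\bar\delta_k$ is as in Theorem \ref{th:point}, with $\beta$ from Corollary \ref{cor:Lambda}.
\end{theorem}
\begin{proof}
We may assume $\delta_k\ge k^{-2}$. The sequences $\delta_k$ and $\bar\delta_k$ are nonincreasing and summable, so both are $o(1/k)$.

\medskip\noindent{\em Step 1: estimates on rescaled windows.} A {\em frame} is a tuple $(s,N,h,\bar x,\bar z)$, with integers $1\le N\le s$ and $h>0$. Put $r=\sqrt{Nh}$ and, for $0\le t\le1$,
\[
X(t)=\frac{x_{s+\lfloor tN\rfloor}-\bar x}{r},\quad Z(t)=\frac{z_{s+\lfloor tN\rfloor}-\bar z}{h},\quad g(x)=\frac{f(\bar x+rx)-\bar z}{h},\quad\bar G(x)=G(\bar x+rx).
\]
A {\em window} is a sequence of frames along which $s$, $N$ and $h/\delta_s$ tend to infinity, $r\le1$, and $\max|Z|$ and $\min|X|$ stay bounded. It may depend on the realization. We suppress its index, and $o(1)$ refers to that index. We claim that, almost surely on our event, every window satisfies the following, uniformly in $t<t'$.
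\begin{enumerate}[label=(W\arabic*)]
\item For every $\vartheta>0$, $\ |X(t')-X(t)|\le\vartheta+C_\vartheta(t'-t)\max|Z|+o(1)$. In particular $X$ is bounded.
\item Let $(w,\zeta)$ be $C$-admissible for $g$ at $(x_0,c)$, with $|x_0|,|c|,|\zeta|\le C$. Put $\omega=\max_{[t,t']}(|X-x_0|+|Z-c|)$. Then
\[
w^\top\bar G(x_0)^{-1}(X(t')-X(t))+\zeta(t'-t)\le C'\omega\big(|X(t')-X(t)|+t'-t\big)+o(1).
\]
\end{enumerate}
Here $C_\vartheta$ and $C'=C'(C)$ do not depend on the window.

Round $h$, $\bar z$ and the coordinates of $\bar x$ to multiples of $s^{-3}$. This changes the rescaled coordinates by affine maps tending to the identity. It moves admissible data by $o(1)$ and at most doubles $C$. So it suffices to treat rounded frames with $|\bar x|,|\bar z|\le s$ and $r\le2$. For each $s$, their number is polynomial in $s$.

For each such frame we fix test functions deterministically. For (W1) and rational $\vartheta$, apply Lemma \ref{lem:helm} with $W$ the $j$th column of $\bar G$, and subtract the result from the $j$th coordinate function. This gives $\psi$ with
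\begin{equation}\label{eq:coord}
|\psi(x)-x^j|\le\vartheta/(2n),\qquad\|\nabla\psi\|_{\BL}\le C_\vartheta,\qquad|\bar G\nabla\psi\cdot\nabla g|\le C_\vartheta|g|.
\end{equation}
For (W2) and integer $C$, choose a $1/s$-net of polynomial size inside the set of permitted data $(x_0,c,w,\zeta)$. For each net point, Lemma \ref{lem:helm} applied to $g-c$ gives $\psi$ with $\|\nabla\psi\|_{\BL}\le C'$ and
\begin{equation}\label{eq:admpsi}
\bar G(x_0)\nabla\psi(x_0)=w,\qquad\bar G\nabla\psi\cdot\nabla g\ge\zeta-C'(|x-x_0|+|g-c|).
\end{equation}
Write $X_k=(x_k-\bar x)/r$ and $U_k=(u_k-\bar x)/r$. By \eqref{eq:subg} and the maximal Azuma inequality for sub-Gaussian differences, each test function satisfies
\[
\PP\Big(\max_{j<N}\Big|\sum_{k=s}^{s+j}\nabla\psi(X_k)\cdot\xi_{k+1}\Big|>K'\sqrt{N\delta_s}\Big)\le2s^{-c'K'^2},
\]
where $c'>0$ depends only on the bound for $\nabla\psi$. For each $\vartheta$ or $C$, take $K'$ large and use a union bound and Borel--Cantelli. Almost surely, these sums are then $o(r)$ in every window.

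In a window, $\sum_{k=s}^{s+N-1}q_k=O(h+N\delta_s)=o(r^2)$. Taylor's formula and \eqref{eq:rec} give
\begin{equation}\label{eq:taylor}
\psi(X_{k+1})-\psi(X_k)=-\frac1N(\bar G\nabla\psi\cdot\nabla g)(U_k)+\frac1r\nabla\psi(X_k)\cdot\xi_{k+1}+O(q_k/r^2).
\end{equation}
Here we used $|x_k-u_k|\,|\nabla f(u_k)|\le q_k$ to replace $X_k$ by $U_k$ in the first term. Also
\[
\frac1N\sum_k\big(|U_k-X_k|+|f(u_k)-z_k|/h\big)=o(1).
\]
Summing \eqref{eq:taylor} gives (W1) from \eqref{eq:coord}, and (W2) from \eqref{eq:admpsi} for net points. Passing to arbitrary data costs $o(1)$. This proves the claim.

Fix such a realization. We will also use the following consequence.
\begin{enumerate}[label=(W\arabic*),start=3]
\item For each $C$ there is $\epsilon(C)\in(0,1)$ such that no window has $\Lambda(g)\le C$, $\min|X|\to0$ and $\limsup\max|Z|<\epsilon(C)$.
\end{enumerate}
Indeed, if $\epsilon(C)$ is small, then (W1) makes $\limsup\max|X|$ as small as we wish. This contradicts (W2) at $(0,0)$, with $\zeta=1$, $t=0$ and $t'=1$.

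\medskip\noindent{\em Step 2: every rise contains a much faster rise.} In this step and the next we prove that
\begin{equation}\label{eq:noclimb}
\max_{T\le j<k\le2T}(z_k-z_j)\le K_1\delta_T\qquad\text{for some $K_1$ and all large $T$.}
\end{equation}
Suppose not. Along a sequence of $T$ there are $h$ and $T\le j<k\le2T$ with $h/\delta_T\to\infty$, $Th\le1$ and $z_k-z_j\ge3h$. Put $\bar z=z_j+h$, and measure heights by $Z=(z-\bar z)/h$. Since $q_k\ge0$, a single step raises $Z$ by at most $o(1)$. We pass to subsequences freely.

For $c_1<c_2$, a {\em crossing} of $[c_1,c_2]$ is a sequence of time intervals $[s,s+N]\subset[T,2T]$ on which $Z$ starts at $c_1+o(1)$, ends at $c_2+o(1)$, and stays within $o(1)$ of $[c_1,c_2]$. Necessarily $N\to\infty$, so a crossing is a window, with $\bar x=x_s$. Time intervals on which $Z$ passes from below $c_1$ to above $c_2$ contain a crossing: use the first passage above $c_2$ and the last earlier visit below $c_1$. In particular, a crossing of $[0,1]$ exists.

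We claim that every crossing, of duration $N$, contains along a subsequence a crossing of duration $o(N)$. Suppose a crossing of $[c_1,c_2]$ does not. A diagonal argument shows that for each $\vartheta>0$ there is $\vartheta'>0$ such that, eventually,
\begin{equation}\label{eq:modulus}
Z(t')-Z(t)\le\vartheta\qquad\text{whenever }0\le t'-t\le\vartheta'.
\end{equation}
By (W1), we may assume that $X$ converges uniformly to a continuous path $X_\infty$. By Helly's theorem, we may assume that the first time at which $Z\ge c$ converges to a limit $\tau(c)$, for every $c\in(c_1,c_2)$. The value of $Z$ at that time tends to $c$. By \eqref{eq:modulus}, $\tau$ is strictly increasing.

Take the cells of Lemma \ref{lem:tangent} for the functions $g$ of this window, and put $p(c)=(X_\infty(\tau(c)),c)$. Discard the countably many $c$ that are discontinuities of $\tau$ or critical values of the last coordinate on some cell. One cell $S$ contains $p(c)$ for uncountably many remaining $c$. Among these, choose $c$ and a strictly decreasing sequence $c^l\to c$. Put
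\[
v_l=X_\infty(\tau(c^l))-X_\infty(\tau(c)),\qquad t_l=\tau(c^l)-\tau(c)>0 .
\]
We may assume that $(v_l,t_l)/(|v_l|+t_l)\to(v,t)$, and that $\bar G(X_\infty(\tau(c)))^{-1}$ tends to a positive definite matrix $B$.

Apply (W2) at $p(c)$, between the first passages of $c$ and $c^l$, to the vectors from Lemma \ref{lem:tangent}. Pass to the limit along the window, divide by $|v_l|+t_l$, and let $l\to\infty$. The factor $\omega$ tends to zero, by \eqref{eq:modulus} and the continuity of $\tau$ at $c$. Hence
\begin{equation}\label{eq:limit}
w^\top Bv+\zeta t\le0\qquad\text{for all }(w,\zeta)\in T_{p(c)}S .
\end{equation}
For some cell $S'\subset\R^n$, the cell $S$ is either open in $S'\times\R$ or a $C^1$ graph over $S'$. In the first case $(v,0)$ is tangent to $S$. In the second, $(v,\zeta_0)$ is tangent, where $\zeta_0=\lim(c^l-c)/(|v_l|+t_l)\ge0$. In both cases \eqref{eq:limit} forces $v=0$, and so $t=1$. Then \eqref{eq:limit} says that every tangent vector has $\zeta=0$. Thus $c$ is a critical value, contrary to its choice. This proves the claim.

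\medskip\noindent{\em Step 3: there is no long cascade of faster rises.} Write
\[
\Lambda(x,c,r)=\Lambda\big((f(x+r\,\cdot)-\bar z)/h-c\big).
\]
We construct nested crossings $\mathcal C_l$ of nested intervals $I_l$, with durations $N_l$ and scales $r_l=\sqrt{N_lh}$. Start with a crossing of $I_1=[0,1]$.

Given $\mathcal C_l$, Step 2 provides a crossing $\mathcal C'\subset\mathcal C_l$ of some $I'\subset I_l$, with duration $o(N_l)$. By (W1), the points $x_k$, $k\in\mathcal C'$, lie within $o(r_l)$ of one another. Corollary \ref{cor:Lambda}(i) therefore gives a constant $C_l$ and an interval $I_{l+1}$ in the interior of $I'$ such that
\[
\Lambda(x_k,c,r_l)\le C_l\qquad(k\in\mathcal C',\ c\in I_{l+1}).
\]
Shrink $I_{l+1}$ to length less than $\epsilon(5C_l)$, and let $\mathcal C_{l+1}\subset\mathcal C'$ be a crossing of it. Then $r_{l+1}/r_l\to0$.

Let $m_0$ be the constant of (G4) for the definable family of functions $r\mapsto1/\Lambda(x,c,r)$. Continue until $l=4m_0+1$. Choose $c$ in the last interval, and $x=x_k$ with $k$ in the last crossing. Apply (W3) to $\mathcal C_{l+1}$, centred at $x$ and at the level $\bar z+hc$. Eventually,
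\[
1\le\Lambda(x,c,r_l)\le C_l,\qquad\Lambda(x,c,r_{l+1})>5C_l\qquad(l\le4m_0).
\]
For $l<4m_0$, the ratios $\Lambda(x,c,r_{l+1})/\Lambda(x,c,r_l)$ are thus bounded and exceed $5$.

Four consecutive scales $r_l,\dots,r_{l+3}$ among the first $4m_0$ lie in one interval of (G4), with centre $\theta$ and exponent $q$. Along a subsequence, $l$ and $q$ are constant, and either $\theta/r_{l+1}\to0$ or $r_{l+2}/\theta\to0$. Use the first two scales in the former case and the last two in the latter. By (G4), their ratio of $\Lambda$ values is a number in $[\frac14,4]$ times a factor that tends to $0$, $1$ or $\infty$. It cannot both stay bounded and exceed $5$. This proves \eqref{eq:noclimb}.

\medskip\noindent{\em Step 4: decay of $z_k$.} Take $C_0$ and $\beta$ from Corollary \ref{cor:Lambda}(ii), and put $\epsilon_0=\epsilon(C_0)/4$. We claim that there is $K_2$ such that, for all large $s$,
\begin{equation}\label{eq:drop}
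z_s\ge K_2\delta_s\ \text{ and }\ N:=\lceil z_s^{\beta-1}\rceil\le s\quad\Longrightarrow\quad\max_{s\le k\le s+N}|z_k-z_s|>\epsilon_0z_s .
\end{equation}
Otherwise there are counterexamples with $s\to\infty$ and $z_s/\delta_s\to\infty$. For these, $\sum_{k=s}^{s+N-1}q_k=o(Nz_s)$, so some $k$ in this range has $q_k=o(z_s)$. Take $\bar x=u_k$ and $\bar z=h=f(u_k)$. This is a window with $\min|X|\to0$ and $\limsup\max|Z|\le2\epsilon_0/(1-\epsilon_0)<\epsilon(C_0)$. Since $r\sim z_s^{(\beta-1)/2}h^{1/2}\asymp h^{\beta/2}$, Corollary \ref{cor:Lambda}(ii) gives $\Lambda(g)\le C_0$. This contradicts (W3).

Now suppose that $z_{2T}\ge2K_3(\delta_T+T^{-1-\beta})$, with $K_3$ and $T$ large. By \eqref{eq:noclimb}, $z_k\ge K_3(\delta_T+T^{-1-\beta})$ throughout $[T,2T]$. For $s\in[T,3T/2]$, \eqref{eq:drop} then applies with $N\le\lceil T^{1-\beta^2}\rceil$. By \eqref{eq:noclimb}, the deviation it provides is downward. So $z$ shrinks by the factor $1-\epsilon_0$ at least $T^{\beta^2}/4$ times in succession within $[T,2T]$. This is incompatible with $z_k\ge T^{-1-\beta}$.

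Hence $z_{2T}<2K_3(\delta_T+T^{-1-\beta})$ for large $T$, and \eqref{eq:noclimb} gives $z_k\le C\bar\delta_k$. Summing \eqref{eq:noclimb} over dyadic blocks and using $z_j\to0$ gives $z_k\ge-C\bar\delta_k$. In particular $\sum_k|z_k|<\infty$.

\medskip\noindent{\em Step 5: convergence.} For rational $\vartheta>0$, take $\psi$ as in \eqref{eq:coord} for the unscaled $f$ and $G$. As in \eqref{eq:taylor},
\[
\psi(x_{k+1})-\psi(x_k)=\nabla\psi(x_k)\cdot\xi_{k+1}+O(|z_k|+q_k).
\]
The first terms are the increments of an $L^2$-bounded martingale, and the remainders are summable. So $\psi(x_k)$ converges a.s. Since $\psi$ is uniformly within $\vartheta$ of a coordinate and $\vartheta$ is arbitrary, $x_k$ converges.

If the displacement bound failed, then along a subsequence we could choose $h$ with $h/\bar\delta_k\to\infty$, $kh\le1$ and $\max_{k\le j\le2k}|x_j-x_k|^2\ge kh$. The frames $(k,k,h,x_k,0)$ would form a window with $X(0)=0$, $\max|X|\ge1$ and $\max|Z|\to0$. This contradicts (W1).
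\end{proof}

\end{document}
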